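# Preference Elicitation Without Leading Questions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system that can predict a user's ranking of $m$ alternatives can elicit it with $O(m)$ pairwise comparisons instead of $m\log m$. However, its questions then show the user what it expects her to say. We determine the price of keeping the prediction to itself. Suppose the queries may reveal at most $L$ bits about the prediction, beyond what the user can infer from her own ranking. For $1/m\le L=o(m)$, we prove that $(\frac12+o(1))\,m\log(m/L)$ queries are necessary and sufficient in expectation. This holds for the Mallows model, for mixtures of exponentially many Mallows models with independent references, and for Plackett–Luce models with geometric weights. In particular, every scheme with $O(m)$ queries leaks $\Omega(m)$ bits, while a scheme with vanishing leakage can save half of the queries, and no more.

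## 1 Introduction

Eliciting a ranking of $m$ alternatives by pairwise comparisons takes about $m\log m$ queries when nothing is known in advance. Peters and Procaccia (2021) showed that a good prior reduces this to $O(m)$. Their scheme for the Mallows model inserts the alternatives in the order of a predicted *reference ranking*, so the user can essentially read the prediction off the screen. In their closing discussion, they point out that this might sway her answers, and they suggest testing for the effect in a lab.

We study whether the disclosure can be avoided. The user always knows something about a good prediction, because it resembles her own ranking. What we can hope for is that she learns nothing further. So we ask:

> *How many comparisons are needed if the queries must tell the user almost nothing about the prediction beyond what her own ranking already tells her?*

Two settings motivate the question.

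**Early ballots.** In an online poll, the prior may be fitted to the votes cast so far. Queries that expose the prior then publish interim results while voting is still open.

**Auditing a preference model.** A user who delegates decisions to a learned model may occasionally report her ranking in order to check it. The check is worth less if the questions show her the model's answer first.

**Our Approach and Results.** Let $\pi$ be a uniformly random reference ranking, $\sigma$ the user's ranking, and $T$ the transcript of queries and answers. The *leakage* of a scheme is the conditional mutual information $I(\pi;T\mid\sigma)$. Let $Q(L)$ be the least expected number of queries among schemes with leakage at most $L$. We prove that

$$Q(L)=\left(\tfrac12+o(1)\right)m\log\frac mL\qquad\text{whenever } \tfrac1m\le L=o(m). \tag{$\star$}$$

We establish $(\star)$ for the Mallows model, for Mallows mixtures with independent references, and for Plackett–Luce models with geometric weights (Theorems 11–13). It has three consequences.

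- A scheme with $O(m)$ queries must leak $\Omega(m)$ bits. For a Mallows model, this is a constant fraction of all there is to leak.
- Leakage tending to zero, say $L=1/\log m$, is achievable with $(\frac12+o(1))\,m\log m$ queries, and the constant $\frac12$ is optimal. So a system can halve the user's work while she cannot even detect that it uses a prediction.
- At leakage $1/m$, the prediction saves nothing to leading order.

The upper bound is simple: we blur the reference with Gaussian noise and run an insertion sort. Our main contribution is the lower bound, which applies to all adaptive randomized schemes.

The lower bound cannot follow from counting answers, because it fails for general yes/no questions. With such questions, a system facing a Mallows user could request an $O(m)$-bit random hash of $\sigma$, decode it using $\pi$ (as in Slepian and Wolf 1973), and ask the user to confirm the result. Unless decoding fails, which is exponentially unlikely, the transcript is a function of $\sigma$ and the hash function alone. Our proof therefore uses the geometry of comparisons. We show that a scheme with little leakage must spend about $m$ queries on each doubling of the distance between the compared alternatives, up to distance about $\sqrt{m/L}$.

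**Related Work.** Building on Fredman (1976), Moran and Yehudayoff (2016) showed that a ranking from a known distribution can be found with at most $2m$ queries more than its entropy. Peters and Procaccia (2021) applied this to standard preference models. Adaptive sorting (Mannila 1985) and sorting with predictions (Bai and Coester 2023) give bounds in terms of the error of a predicted order. None of these works restricts what the queries reveal, and we know of no earlier bounds for the trade-off studied here.

Private sequential learning (Tsitsiklis, Xu, and Xu 2021) hides the target of a binary search from an eavesdropper who does not see the answers. Closest in aim is covert learning (Canetti and Karchmer 2021), which uses cryptographic assumptions to hide a learner's hypotheses from an intermediary. Our observer is the respondent herself, who knows the target and has unlimited computing power.

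Our leakage measure is one side of the internal information cost of a protocol (Barak et al. 2013), and is in the spirit of zero knowledge (Goldwasser, Micali, and Rackoff 1989). Adding noise is standard in differential privacy (Dwork and Roth 2014), including for rankings (Xu, Sun, and Cheng 2023). The factor $\frac12$ in our upper bound has the same origin as the square-root law of covert communication (Bash, Goeckel, and Towsley 2013). The lower bound uses order polytopes (Stanley 1986), whose role in sorting goes back to Kahn and Saks (1984), and a coupling in the style of Dobrushin (1970).

## 2 Blurred Insertion Sort

Let $A$ be a set of $m$ alternatives. We write $\sigma(z)$ for the position of $z$ in the ranking $\sigma$, and so view rankings as vectors in $\mathbb R^A$. The Kendall-tau distance satisfies $\mathrm{KT}(\sigma,\pi)\le\|\sigma-\pi\|_1$ (Diaconis and Graham 1977). Logarithms are to base 2.

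A *noise model* assigns to each reference $\pi$ a distribution $\mathcal D_\pi$ over rankings. We require that it has full support and is *neutral*, that is, invariant under renaming alternatives. We draw $\pi$ uniformly and then $\sigma\sim\mathcal D_\pi$. By neutrality, $\sigma$ is uniform and $\Pr(\pi\mid\sigma)=\mathcal D_\pi(\sigma)$.

A *scheme* knows $\pi$, may use private randomness, and must identify $\sigma$ with certainty by adaptive comparison queries. We assume that it never repeats a query and stops once the answers determine $\sigma$. This loses nothing, since deleting superfluous queries increases neither cost nor leakage. By full support, every pair that is adjacent in $\sigma$ gets queried.

**Algorithm 1** (Blurred Insertion Sort, with parameter $\Delta\ge1$)

1. Draw $Y\sim\mathcal N(\pi,\Delta^2\mathrm{Id})$, and let $\tilde\pi$ order the alternatives by increasing $Y_z$.
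2. Let $b$ be the power of two with $\Delta\le b<2\Delta$.
3. Insert the alternatives into a sorted list in the order $\tilde\pi$. To insert $z$, compare it with the $b$-th, $2b$-th, … entries from the bottom until it loses or these entries run out. Then use binary search on the at most $b$ remaining positions.

The search in the last step is the one used in the merging algorithm of Hwang and Lin (1972).

**Theorem 1.** *Suppose $\mathbb E\|\sigma-\pi\|_2^2\le vm$ with $v\ge1$, and let $0<L\le m$. With $\Delta=\sqrt{vm/L}$, Algorithm 1 has leakage at most $L$ and asks at most $\frac m2\log\frac{vm}L+4m$ queries in expectation.*

*Proof.* The transcript is a function of $Y$ and $\sigma$, so

$$I(\pi;T\mid\sigma)\le I(\pi;Y\mid\sigma)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\pi,\Delta^2\mathrm{Id})\,\big\|\,\mathcal N(\sigma,\Delta^2\mathrm{Id})\big)=\frac{\log e}{2\Delta^2}\,\mathbb E\|\sigma-\pi\|_2^2\le L .$$

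By Cauchy–Schwarz, $\mathbb E\,\mathrm{KT}(\sigma,\pi)\le m\sqrt v\le m\Delta$. Also,

$$\mathbb E\,\mathrm{KT}(\pi,\tilde\pi)\le m\sum_{j\ge1}\Pr\big(\mathcal N(0,2\Delta^2)>j\big)\le m\Delta .$$

An alternative that beats $j$ of those inserted before it costs at most $j/b+1+\log b$ queries, and these numbers $j$ sum to $\mathrm{KT}(\sigma,\tilde\pi)$. The expected total is thus at most $2m\Delta/b+m+m\log b\le m\log\Delta+4m$. □

The divergence bound holds for each fixed $\pi$, and it concerns the whole vector $Y$. The user could therefore simulate the interaction by blurring her own ranking, with total variation error at most $\sqrt L$. The guarantee persists if she answers untruthfully in order to probe the system.

## 3 Order Polytopes

The lower bound will represent $\sigma$ by real scores. The scores consistent with a set of answers form a polytope, and in this section we collect the properties of such polytopes that we need.

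Given a directed acyclic graph on a set $V$ and intervals $[\alpha_z,\alpha'_z]\subseteq[0,1]$, the associated *order polytope* is

$$P=\Big\{x\in\prod_{z\in V}[\alpha_z,\alpha_z'] : x_u\le x_z\text{ for every arc }u\to z\Big\}.$$

Throughout the section, $P$ has positive volume, each vertex lies on at most $d$ arcs, and each directed path has at most $\ell$ vertices. A point has zero-dimensional volume 1.

Let $\mu$ be the uniform distribution on $P$. For $S\subseteq V$, let $\rho_S$ be the density of $X_S$ when $X\sim\mu$, and let $h(S)\le0$ be its differential entropy. All linear images of $\mu$ are log-concave, so the following applies to them.

**Fact 2** (Bobkov and Madiman 2011, Proposition I.2)**.** *A log-concave density $\rho$ on $\mathbb R^j$ has differential entropy at most $j\log e-\log\sup\rho$.*

With the other coordinates of $x\in P$ fixed, $x_z$ can range over an interval $[\mathrm{lo}_z(x),\mathrm{hi}_z(x)]$. The *slack* of $x$ at $z$ is the distance from $x_z$ to the nearer endpoint. Let $P_z$ be the projection of $P$ that deletes coordinate $z$, and put $\lambda_z=\mathrm{vol}(P_z)/\mathrm{vol}(P)\ge1$. If $y$ is a constant or another coordinate of $X$, Fubini's theorem gives

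$$\mu(|X_z-y|\le w)\le2w\lambda_z. \tag{1}$$

Now let $\nu$ be any distribution with a density on $P$. Its *defect* at $z$ is the expected total variation distance between the conditional law of $X_z$, given the other coordinates, and the uniform law on $[\mathrm{lo}_z(X),\mathrm{hi}_z(X)]$. We first show that small defects force $\nu$ to be close to $\mu$ in every coordinate, however large $V$ is.

**Lemma 3.** *There are $q,C\ge1$, depending only on $d$ and $\ell$, with the following property. If all defects of $\nu$ are at most $\eta>0$, then some coupling $(X,X')$ of $\nu$ and $\mu$ has $\mathbb E|X_z-X_z'|\le C\eta^{1/q}$ for all $z$.*

*Proof.* Put $\theta_\ell=\frac12$ and $\theta_{j-1}=\exp(-4d/\theta_j)\le\theta_j$ for $j=\ell,\dots,1$. As $q\to\infty$, dominated convergence gives

$$d\int_0^1\big((1-u)\theta_{j-1}^{1/q}+u\big)^q\,du\ \longrightarrow\ d\int_0^1\theta_{j-1}^{1-u}\,du\le\frac{\theta_j}4 .$$

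Fix $q$ so that the left side is at most $\theta_j/2$ for every $j$.

Take any coupling and let $M=\max_z\mathbb E|X_z-X'_z|^q$. We show that if $M\ge2\eta/\theta_0$, then another coupling achieves $M/2$. Repeating this yields $M<2\eta/\theta_0$, which proves the lemma.

To *update* $z$, draw a fresh uniform $U\in[0,1]$ and replace $X'_z$ by $(1-U)\mathrm{lo}_z(X')+U\mathrm{hi}_z(X')$. At the same time, resample $X_z$ from its conditional law under $\nu$, coupled maximally with $(1-U)\mathrm{lo}_z(X)+U\mathrm{hi}_z(X)$. The new $X_z$ differs from this value with probability at most $\eta$, and the result is again a coupling of $\nu$ and $\mu$.

The *level* of $z$ is the largest number of vertices on a path ending at $z$. Update each vertex once, in order of level. We claim that a vertex of level $j$ then has $\mathbb E|X_z-X_z'|^q\le\theta_jM$.

The quantity $|\mathrm{lo}_z(X)-\mathrm{lo}_z(X')|$ is at most the largest discrepancy at an in-neighbor of $z$. By induction, its $q$-th moment is at most $d\theta_{j-1}M$ when $z$ is updated. Likewise, the $q$-th moment of $|\mathrm{hi}_z(X)-\mathrm{hi}_z(X')|$ is at most $dM$. Minkowski's inequality, applied for each value of $U$, gives

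$$\mathbb E|X_z-X_z'|^q\le\eta+dM\int_0^1\big((1-u)\theta_{j-1}^{1/q}+u\big)^q\,du\le\theta_jM .$$

This proves the claim, and $\theta_j\le\frac12$ finishes the proof. □

**Lemma 4.** *Let $c=1/(3q)$. Suppose that all defects of $\nu$ are at most $\eta$, and that $\lambda_z\le\eta^{-c}$ for all $z$. Then for every $S$ with $|S|\le n$ and every convex $F\subseteq\mathbb R^S$,*

$$\nu(X_S\in F)\ge\mu(X_S\in F)-n(2^n+C)\eta^c .$$

*Proof.* Let $r=\eta^{2c}$ and $u\in\{-1,1\}^S$, extended by zeros to $V$. Consider the points $x\in P$ with $x_S\in F$ and $x_S+ru\notin F$. They meet each line parallel to $u$ in a set of length at most $r\|u\|_2$, so their volume is at most $r\|u\|_2\,\mathrm{vol}(P|u^\perp)$, where $P|u^\perp$ is the orthogonal projection.

By Cauchy's projection formula, $\|u\|_2\,\mathrm{vol}(P|u^\perp)=\frac12\sum_G|\langle u,\mathbf n_G\rangle|\,\mathrm{vol}(G)$, summed over the facets $G$ with unit normals $\mathbf n_G$. This is subadditive in $u$, so it is at most $\sum_{z\in S}\mathrm{vol}(P_z)$. The points in question therefore have $\mu$-measure at most $r\sum_{z\in S}\lambda_z\le n\eta^c$.

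Use the coupling of Lemma 3 and take a union bound over $u$. With probability at least $\mu(X_S\in F)-2^nn\eta^c$, the set $F$ contains every corner of the cube $X_S'+[-r,r]^S$, and hence the whole cube. By Markov's inequality, $X_S$ falls outside this cube with probability at most $nC\eta^{3c}/r=nC\eta^c$. □

For situations where Lemma 4 does not apply, we need a crude estimate.

**Lemma 5.** *There is $r=r(d,\ell)$ with the following property. Suppose $x^*\in P$ has slack at least $\delta>0$ at every $z\in S$. Then $\rho_S\ge(\delta/2)^{r|S|}$ on the cube of side $\delta/2$ centered at $x^*_S$, and $\lambda_z\le(2/\delta)^{r+1}$ for all $z\in S$.*

*Proof.* Say that $u$ is *above* $z$ if there is a directed path from $z$ to $u\ne z$, and define *below* symmetrically. Let $r=r(d,\ell)$ bound the number of vertices above or below any vertex.

Fix $z\in S$ and let $t=x^*_z$. Map $P_z$ to the hyperplane $x_z=t$ by

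$$x_u\mapsto\max(x_u,\,t+\delta x_u)\ \text{ for $u$ above $z$},\qquad x_u\mapsto\min(x_u,\,t-\delta(1-x_u))\ \text{ for $u$ below $z$},$$

leaving the other coordinates unchanged. Both functions are increasing. The first only raises values, to at least $t$, and the second only lowers them, to at most $t$. Hence all arc constraints hold in the image. The interval constraints hold because $t+\delta\le x^*_u\le\alpha'_u$ for $u$ above $z$, and symmetrically below. The map is injective with Jacobian at least $\delta^r$, so

$$\mathrm{vol}(P\cap\{x_z=t\})\ge\delta^r\lambda_z\,\mathrm{vol}(P). \tag{2}$$

If we move each coordinate of $x^*_S$ by at most $\delta/4$, the point stays in $P$ with slack at least $\delta/2$ on $S$. A slice through it is again an order polytope, with the same bounds $d,\ell$ and the same slacks. Applying (2) once for each $z\in S$, with $\delta/2$ in place of $\delta$, gives the first claim. For the second, (2) shows that $\rho_{\{z\}}\ge(\delta/2)^r\lambda_z$ on an interval of length $\delta/2$. □

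Finally, a coordinate can only be tightly confined if some small set of coordinates has low entropy.

**Lemma 6.** *Let $s\ge1$ be an integer and $\kappa>0$. If $h(S)>-\kappa|S|$ whenever $1\le|S|\le s+1$, then $\lambda_z\le e(d+1)^s2^{\kappa(1+1/s)}$ for all $z$.*

*Proof.* The set $P_z$ is covered by the projections of at most $d+1$ faces of $P$, namely $x_z=\alpha_z$ and $x_z=x_u$ for $u\to z$. Choose one whose projection has volume at least $\mathrm{vol}(P_z)/(d+1)$. The corresponding *gap*, $X_z-\alpha_z$ or $X_z-X_u$, has density at least $\lambda_z/(d+1)$ at $0^+$.

If the face is $x_z=\alpha_z$, stop. Otherwise, its projections along $z$ and along $u$ have equal volume, so $\lambda_u\ge\lambda_z/(d+1)$, and we continue from $u$. We stop after $s$ gaps at the latest. By Fact 2, each gap has entropy at most $g=\log(e(d+1)^s/\lambda_z)$.

Let $S$ be the set of vertices visited. If we stopped at an interval endpoint, then the $|S|$ gaps are a volume-preserving affine image of $X_S$, so $h(S)\le|S|g$. Otherwise $|S|=s+1$, and the same is true of the $s$ gaps together with the last coordinate. That coordinate has entropy at most 0, so $h(S)\le sg$. In both cases the hypothesis gives $g>-\kappa(1+1/s)$, which is the claim. □

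## 4 A Lower Bound for Arbitrary Schemes

We first bound the number of queries in terms of how strongly their choice depends on the fine structure of $\sigma$. Afterwards we relate this dependence to leakage.

Let $\sigma^i$ be $\sigma$ with positions $i$ and $i+1$ swapped, and put $\omega_i=\mathcal D_\pi(\sigma^i)/\mathcal D_\pi(\sigma)$. Let $\tau$ be a prefix of a transcript, possibly ending with an unanswered query. Write $a_\tau(\pi)$ for the probability that the scheme, with reference $\pi$, asks the queries of $\tau$ when it is given the answers of $\tau$. Define

$$f_\tau(\sigma)=\sum_\pi\mathcal D_\pi(\sigma)\,a_\tau(\pi).$$

For $\sigma$ consistent with $\tau$, this is the probability given $\sigma$ that $T$ begins with $\tau$. By Bayes' rule,

$$R_i(\tau):=\frac{f_\tau(\sigma^i)}{f_\tau(\sigma)}=\mathbb E[\omega_i\mid\sigma,\tau]. \tag{3}$$

So, given $\sigma$, the ratio $R_i$ is a martingale along the transcript. We put $R_m=1$ and define the *sensitivity* of the scheme as

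$$\beta=\frac1m\sum_{i=1}^m\mathbb E\,|R_i(T)-1| .$$

Since $\sigma$ is uniform, we may generate it by drawing independent uniform *scores* $\xi_z\in[0,1]$ and ranking by decreasing score. Given $\sigma$, the pair $(\pi,T)$ is generated independently of the scores. For an integer $s\ge5$, define the constants

$$\kappa=s^2,\quad d=s^3,\quad n=3\cdot2^\kappa,\quad\Lambda=e(d+1)^s2^{\kappa(1+1/s)},\quad K=\lceil2s\Lambda\rceil .$$

Note that $\log K=s^2+O(s\log s)$. The next lemma says that a range of distances with ratio $K$ requires nearly $m\log K$ queries.

**Lemma 7.** *Fix $s\ge5$ and $\varepsilon\in(0,\frac12)$, and let $N$ be sufficiently large in terms of $s$ and $\varepsilon$. Suppose $\beta\le1/N$, and let $B$ be a positive integer with $N^\varepsilon\le m/B\le N^{1-\varepsilon}$. Then the expected number of queries $\{y,z\}$ with*

$$\frac1{KB}<|\xi_y-\xi_z|\le\frac1B$$

*is at least $(s^2-4s)m$.*

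*Proof.* We write $\mathrm{negl}$ for a quantity that is $O(N^{-c'})$ for some $c'>0$, with constants depending only on $s$ and $\varepsilon$. Let $\eta=N^{-\varepsilon/2}$, and take $c$ from Lemma 4 with $\ell=2n$.

We follow an observer who watches the elicitation and occasionally looks up a score. The volume of the scores she considers possible starts and ends at 1. We show that each answer costs her about one bit of log-volume at most, while most look-ups gain about $\kappa$ bits or more.

**Step 1: The observer.** Cut $[0,1]$ into $B$ equal cells, and let $X_z\in[0,1]$ be the rescaled position of $\xi_z$ in its cell. The observer knows the cell of every alternative and reads the transcript in order. She may *pin* an alternative $z$, which reveals $X_z$ to her. Unpinned alternatives are *free*. A query is *active* if, when its answer is read, its two alternatives share a cell and at least one of them is free.

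Only active queries constrain the free coordinates. The values of these coordinates that are consistent with her knowledge form an order polytope $P$. It has an arc for each answered active query between two alternatives that are still free, and pinned alternatives supply the interval endpoints. Her actions will be determined by what she has seen. Her posterior $\nu$ therefore has density proportional to $f_\tau(\sigma)$ on $P$, where $\tau$ is the prefix she has read. The symbols $\mu$, $\rho_S$, $h$ and $\lambda_z$ refer to the current $P$.

After reading a query, and before reading its answer, she repeatedly applies the first applicable rule below until none applies. Ties are broken in a fixed way.

1. If some free $z$ has defect greater than $\eta$, or has $\lambda_z>\eta^{-c}$, pin it.
2. If some free $z$ has been in $d$ answered active queries, pin it.
3. If some set $S$ of free alternatives has $1\le|S|\le n$ and $h(S)\le-\kappa|S|$, pin all of $S$.

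After the last answer, she pins the remaining alternatives one at a time. We call these final pins and the pins of Rule 1 *exceptional*.

By Rule 2, degrees never exceed $d$, and the number $n_{\rm act}$ of active queries is at most $dm$. The vertex set $S$ of a path with $n$ vertices has $h(S)\le-\log n!\le-\kappa n$. By Rule 3, no such path exists just before an answer is read. An answer adds at most one arc, so paths never have more than $2n$ vertices. Thus Section 3 applies at all times.

Whenever Rule 1 does not apply, Lemma 4 gives

$$\nu(X_S\in F)\ge\mu(X_S\in F)-\mathrm{negl}\qquad\text{for $|S|\le n$ and convex $F$}. \tag{4}$$

Just before the answer to an active query $\{y,z\}$, Lemma 6 gives $\lambda_u\le\Lambda$ for all free $u$. Combining (1) with (4) for two half-spaces, we get for all $w>0$

$$\nu(|X_y-X_z|\le w)\le2w\Lambda+\mathrm{negl}. \tag{5}$$

**Step 2: Large defects are rare.** Remove from $[0,1]$ the cell boundaries and all scores other than $\xi_z$. Call the resulting intervals *pieces*, and let $\gamma_z$ be the length of the piece containing $\xi_z$.

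Fix a state of the observer in which $z$ is free, and fix all other scores. Then $\xi_z$ ranges over a union of consecutive pieces, of total length at most $1/B$. Its density there is proportional to the step function $F=f_\tau(\sigma)$. The total variation distance from uniform is at most $\Gamma/(B\int F)$, where $\Gamma$ is the sum of the absolute jumps of $F$.

At an interior jump, $z$ trades places with the alternative just below it. By (3), the absolute jump at the lower end of a piece equals the integral of $F\,|R_{\sigma(z)}(\tau)-1|/\gamma_z$ over that piece. Hence the defect at $z$ is at most

$$\mathbb E_\nu\left[\frac{|R_{\sigma(z)}(\tau)-1|}{B\gamma_z}\right]\le\mathbb E[Z_z\mid\text{the observer's knowledge}],\qquad Z_z:=\frac{|R_{\sigma(z)}(T)-1|}{B\gamma_z}.$$

The inequality is Jensen's: given all scores, $\tau$ is the transcript at a stopping time, and $R_{\sigma(z)}$ is a martingale. The right side is itself a nonnegative martingale as the observer proceeds. By Doob's inequality, the defect at $z$ ever exceeds $\eta$ with probability at most $\mathbb EZ_z/\eta$.

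Let $\gamma_{(i)}$ be the value of $\gamma_z$ for the alternative in position $i$. It depends only on the sorted scores, which are independent of $(\sigma,T)$. By symmetry, $\mathbb E[1/\gamma_{(i)}]=m\,\mathbb E[\mathbf 1_{\sigma(z)=i}/\gamma_z]$. Integrating over $\xi_z$ shows that the last expectation is the expected number of pieces in the $i$-th spacing of the other $m-1$ scores. That spacing has mean length $1/m$, so this number is at most $2+B/m\le3$. Therefore

$$\sum_z\mathbb EZ_z\le\frac{3m}B\cdot m\beta\le3mN^{-\varepsilon}.$$

In expectation, at most $3mN^{-\varepsilon/2}$ alternatives are pinned because of their defect.

**Step 3: Exceptional pins are rare.** Let $\delta_z$ be the minimum of $X_z$, $1-X_z$, and the distances $|X_y-X_z|$ over all active queries $\{y,z\}$ in the entire run. While $z$ is free, the true point has slack at least $\delta_z$ at $z$. By (5) and $n_{\rm act}\le dm$,

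$$\mathbb E\,|\{z:\delta_z\le w\}|\le(O(w)+\mathrm{negl})\,m. \tag{6}$$

If $z$ is pinned because $\lambda_z>\eta^{-c}$, then $\delta_z\le2\eta^{c/(r+1)}$ by Lemma 5. By (6), there are $\mathrm{negl}\cdot m$ such alternatives in expectation.

Now suppose $z$ is free after the last answer. If the alternative just below $z$ lies in the same cell, then that pair was queried, and the query was active. So either $\delta_z\le\eta$, or the interval of length $\eta/B$ below $\xi_z$ lies in $[0,1]$ and contains no score. The first case is covered by (6). The second has probability at most $\exp(-\eta(m-1)/B)=\mathrm{negl}$.

Altogether, the expected number of exceptional pins is $\mathrm{negl}\cdot m$.

**Step 4: The volume balance.** Let $\Phi=-\log\mathrm{vol}(P)$, with volume taken in the free coordinates. This is 0 at the start and at the end. An active answer increases $\Phi$ by $-\log\mu(\text{answer})$, and pinning a set $S$ increases it by $-\log\rho_S(X_S)$. Nothing else changes $\Phi$. Each alternative takes part in at most $d+1$ of these steps while it is free.

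We first truncate the increments. By Lemma 5, each increment is at most $C'\log(2/\delta_z)$ for a constant $C'$, where $z$ minimizes $\delta_z$ among the free alternatives involved. (For an answer, note that every point of the cube in Lemma 5 gives the same answer as the true point.) Let $M=C'\log(2N^2)$. A union bound over the other scores gives $\Pr(\delta_z\le w)\le2w(1+m/B)\le4Nw$. Hence

$$\mathbb E\max\big(0,\;C'\log(2/\delta_z)-M\big)=O(1/N).$$

So if we cap every increment at $M$, their expected sum is still at least $-\mathrm{negl}\cdot m$.

We now bound the capped increments from above, using that $M\cdot\mathrm{negl}=\mathrm{negl}$.

*Exceptional pins* contribute at most $\mathrm{negl}\cdot m$ in expectation, by Step 3.

*An active answer* has two outcomes. By (4), their probabilities under $\nu$ and $\mu$ differ by $\mathrm{negl}$. Under $\mu$, the mean increment is a binary entropy. So under $\nu$, the mean capped increment is at most $1+\mathrm{negl}$.

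*For a pin of $S$ by Rule 2 or Rule 3*, put $t=0$ or $t=-\kappa|S|$ respectively, so that $h(S)\le t$. The function $g=-\log\rho_S-h(S)+t$ is at least the increment, and its mean under $\mu$ is $t$. It is convex, and by Fact 2 it is bounded below by a constant. Applying (4) to its sublevel sets gives $\nu(g>u)\le\mu(g>u)+\mathrm{negl}$ for all $u$. Integrating over $u$ from that constant to $M$, we find $\mathbb E_\nu\min(g,M)\le t+\mathrm{negl}$.

Let $n_3$ be the number of alternatives pinned by Rule 3. Summing these bounds gives

$$0\le\mathbb En_{\rm act}-\kappa\,\mathbb En_3+\mathrm{negl}\cdot m .$$

Rule 2 pins at most $2n_{\rm act}/d$ alternatives, so $\mathbb En_3\ge m-2\,\mathbb En_{\rm act}/d-\mathrm{negl}\cdot m$. Since $\kappa=s^2$ and $d=s^3$,

$$\mathbb En_{\rm act}\ge\Big(\frac{s^2}{1+2/s}-\mathrm{negl}\Big)m .$$

Every active query has $|\xi_y-\xi_z|\le1/B$. By (5) with $w=1/K$, each has $|\xi_y-\xi_z|>1/(KB)$ with conditional probability at least $1-1/s-\mathrm{negl}$. The expected number of queries in the stated range is thus at least $(s^2-3s-\mathrm{negl})\,m$. □

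**Theorem 8.** *For every $\varepsilon>0$ there is $N_0$ such that the following holds for every noise model. If $N_0\le N\le m$, then every scheme with sensitivity at most $1/N$ asks at least $(1-\varepsilon)\,m\log N$ queries in expectation.*

*Proof.* Assume $\varepsilon<1$. Apply Lemma 7, with $\varepsilon/4$ in place of $\varepsilon$, to every power $B$ of $K$ between $m/N^{1-\varepsilon/4}\ge1$ and $m/N^{\varepsilon/4}$. The corresponding ranges of distances are disjoint. So the expected number of queries is at least

$$(s^2-4s)\,m\left(\frac{(1-\varepsilon/2)\log N}{\log K}-1\right).$$

Since $\log K=s^2+O(s\log s)$, it suffices to choose first $s$ and then $N_0$ large. □

It remains to pass from leakage to sensitivity. Call a noise model *local* if $\omega_i$ is unchanged when $\sigma$ is replaced by $\sigma^j$ with $|i-j|\ge2$. Write $\bar\omega_i=\max(\omega_i,1/\omega_i)$.

**Lemma 9.** *Consider a local noise model with $\mathbb E\bar\omega_i^2\le W$ for all $i$. Every scheme with leakage at most $L$ has $\beta\le\sqrt{WL/m}$.*

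*Proof.* Consider the odd indices $i<m$. Given $\sigma$, let $t_i$ be the renaming that exchanges the alternatives in positions $i$ and $i+1$ of $\sigma$. These renamings commute. Let $O$ be the orbit of $\pi$ under the group they generate, and let $b_i$ indicate whether $\pi$ agrees with $\sigma$ on the $i$-th pair.

By neutrality and locality, applying a set of the $t_i$ to $\pi$ multiplies $\mathcal D_\pi(\sigma)$ by the product of the corresponding $\omega_i$. So the bits $b_i$ are independent given $(\sigma,O)$. Moreover, $\bar\omega_i$ is determined by $(\sigma,O)$, the ratio $\omega_i$ equals $\bar\omega_i$ or $1/\bar\omega_i$ according to $b_i$, and $\mathbb E[\omega_i\mid\sigma,O]=1$.

Put $e_i=|\Pr(b_i=1\mid\sigma,O,T)-\Pr(b_i=1\mid\sigma,O)|$. By (3) and Jensen's inequality,

$$\mathbb E|R_i(T)-1|\le\mathbb E\,\big|\mathbb E[\omega_i\mid\sigma,O,T]-1\big|\le\mathbb E[\bar\omega_ie_i].$$

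By Pinsker's inequality, the independence of the bits, and the chain rule,

$$\sum_{i\text{ odd}}2\,\mathbb Ee_i^2\le\sum_{i\text{ odd}}I(b_i;T\mid\sigma,O)\le I(\pi;T\mid\sigma,O)\le L .$$

The even indices are handled in the same way, so $\sum_i\mathbb Ee_i^2\le L$. Cauchy–Schwarz now gives $m\beta\le\sqrt{mWL}$. □

**Theorem 10.** *Consider a local noise model for each $m$. Suppose $\mathbb E\|\sigma-\pi\|_2^2\le vm$ and $\mathbb E\bar\omega_i^2\le W$ for all $i$, where $v,W\ge1$ are constants. Then $(\star)$ holds.*

*Proof.* The upper bound is Theorem 1. For the lower bound, let $N=\sqrt{m/(WL)}$, which tends to infinity and is at most $m$. Apply Lemma 9 and Theorem 8. □

## 5 Mallows ϕ Model

The Mallows model with dispersion $\phi$ has $\mathcal D_\pi(\sigma)\propto\phi^{\mathrm{KT}(\sigma,\pi)}$.

**Theorem 11.** *For every fixed $\phi\in(0,1)$, the Mallows model satisfies $(\star)$.*

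*Proof.* We have $\omega_i=\phi$ if $\pi$ agrees with $\sigma$ on the $i$-th adjacent pair of $\sigma$, and $\omega_i=1/\phi$ otherwise. So the model is local, and we can take $W=\phi^{-2}$.

The displacement $\sigma(z)-\pi(z)$ is the number of alternatives that overtake $z$ minus the number that $z$ overtakes. By the repeated insertion description of the model (Doignon, Pekeč, and Regenwetter 2004) and its mirror image, each of these numbers has a truncated geometric distribution with ratio $\phi$. Each thus has second moment at most $2/(1-\phi)^2$. Theorem 10 applies with $v=4/(1-\phi)^2$. □

In this model, sensitivity has a direct meaning. By (3), $R_i(T)-1$ is $1/\phi-\phi$ times the change in the user's belief that the system disagrees with her on her $i$-th adjacent pair. These are her closest calls, where a hint could most plausibly sway her. Theorems 1 and 8 and Lemma 9 show that keeping the average absolute change below $b$ costs $(1+o(1))\,m\log(1/b)$ queries, for $1/m\le b=o(1)$.

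## 6 Mixture of Mallows Models

Now let the system hold independent uniform references $\boldsymbol\pi=(\pi_1,\dots,\pi_k)$. The user has an unobserved type $J$, drawn independently with arbitrary known weights. Her ranking follows the Mallows model with reference $\pi_J$ and dispersion $\phi$. The leakage is $I(\boldsymbol\pi;T\mid\sigma)$, so the scheme must also protect the references of the other types.

**Theorem 12.** *For every fixed $\phi\in(0,1)$ and all $k\le2^{m/12}$, the mixture satisfies $(\star)$.*

*Proof.* A scheme for the mixture gives a scheme for a single reference $\pi$: draw $J$ privately, set $\pi_J=\pi$, and draw the other references at random. Since $T$ is independent of $J$ given $(\boldsymbol\pi,\sigma)$,

$$I(\pi_J;T\mid\sigma)\le I(\boldsymbol\pi,J;T\mid\sigma)=I(\boldsymbol\pi;T\mid\sigma).$$

So the lower bound follows from Theorem 11.

For the upper bound, first query $\lfloor m/2\rfloor$ fixed disjoint pairs. Let $\hat\pi$ be a reference that disagrees with the fewest answers, and run Algorithm 1 with $\hat\pi$.

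For $j\ne J$, the number of disagreements of $\pi_j$ is binomial with success probability $\frac12$. By Hoeffding's inequality, some such reference disagrees on at most a quarter of the pairs with probability at most $ke^{-(m-1)/16}$, which is exponentially small.

For the true reference, $\mathbb E\,\mathrm{KT}(\sigma,\pi_J)^2\le m\,\mathbb E\|\sigma-\pi_J\|_2^2=O(m^2)$. By neutrality, it disagrees on a fixed pair with probability $O(m^{-1})$, and on two fixed disjoint pairs with probability $O(m^{-2})$. Its number of disagreements therefore has second moment $O(1)$, and exceeds a quarter of the pairs with probability $O(m^{-2})$.

Thus $\Pr(\hat\pi\ne\pi_J)=O(m^{-2})$. Squared distances between rankings are at most $m^3$, so $\mathbb E\|\sigma-\hat\pi\|_2^2=O(m)$. The first $\lfloor m/2\rfloor$ queries and answers are a function of $\sigma$, so the transcript is still a function of $(Y,\sigma)$. The proof of Theorem 1 now bounds both the leakage and the number of remaining queries. □

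## 7 Plackett–Luce Models

In the geometric Plackett–Luce model, alternative $z$ has weight $w_z=\phi^{\pi(z)}$. The ranking $\sigma$ is built from the top, by choosing among the remaining alternatives with probability proportional to weight. Equivalently, $\sigma$ lists the alternatives by increasing $E_z/w_z$, where the $E_z$ are independent standard exponential variables.

**Theorem 13.** *For every fixed $\phi\in(0,1)$, the geometric Plackett–Luce model satisfies $(\star)$.*

*Proof.* Two alternatives at distance $j$ in $\pi$ are inverted in $\sigma$ with probability at most $\phi^j$. The displacement of $z$ is at most the number of inversions that involve $z$. By Minkowski's inequality, its root mean square is at most $2\sum_{j\ge1}\phi^{j/2}$. So we can take $v=4/(1-\sqrt\phi)^2$.

Let $w$ and $w'$ be the weights in positions $i$ and $i+1$ of $\sigma$, and let $S$ be the total weight in later positions. Then $\omega_i=(S+w')/(S+w)$, so the model is local.

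Let $i-G$ be the best reference position among the alternatives in positions $i,\dots,m$ of $\sigma$. Then $G\ge0$ and $w,w'\le\phi^{i-G}$. If $i\le m-2$, one of the top $i+2$ alternatives of $\pi$ contributes to $S$, so $S\ge\phi^{i+2}$. If $i=m-1$, then $w,w'\ge\phi^{i+2}$. In both cases,

$$\bar\omega_i\le1+\phi^{-G-2}.$$

If $G=g\ge1$, then the alternative $z$ with $\pi(z)=i-g$ is overtaken by at least $g$ alternatives. Given $E_z$, the alternative $j$ places below $z$ in $\pi$ overtakes it with probability at most $E_z\phi^j$, independently for different $j$. Therefore

$$\Pr(G=g)\le\mathbb E[E_z^g]\sum_{1\le j_1<\dots<j_g}\phi^{j_1+\dots+j_g}\le\frac{g!\,\phi^{g(g+1)/2}}{(1-\phi)^g}.$$

This decays faster than any exponential in $g$. So $\mathbb E\bar\omega_i^2$ is bounded in terms of $\phi$ alone, and Theorem 10 applies. □

As a by-product, Theorem 1 with $L=m$ elicits these rankings with $O(m)$ queries. Their entropy is therefore $O(m)$ for every $\phi\in(0,1)$. Peters and Procaccia (2021) proved this for $\phi\le\frac12$ and conjectured it in general.

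## 8 Discussion

Our results split the value of a good prediction into two equal parts. Locating each alternative to within about $\sqrt m$ positions saves $\frac12m\log m$ queries, and this can be done without the user noticing. Saving any further fixed fraction of $m\log m$ requires leaking $m^{\Omega(1)}$ bits.

The lower bound is asymptotic, and its $o(1)$ term decays very slowly because of the constants in Lemma 3. We do not know whether $Q(L)=\frac m2\log\frac mL\pm O(m)$, which would make Algorithm 1 optimal up to a linear term. It is also open whether the lower bound survives when leakage is measured in total variation distance, and whether Theorem 12 extends to mixtures with correlated references.

Finally, we have measured what an ideal Bayesian could learn from the queries. A person may need far less blurring before the prediction stops influencing her. Algorithm 1 has a single parameter that an experiment could vary to find out.

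## References

Bai, X.; and Coester, C. 2023. Sorting with predictions. In *Advances in Neural Information Processing Systems*.

Barak, B.; Braverman, M.; Chen, X.; and Rao, A. 2013. How to compress interactive communication. *SIAM Journal on Computing* 42(3).

Bash, B. A.; Goeckel, D.; and Towsley, D. 2013. Limits of reliable communication with low probability of detection on AWGN channels. *IEEE Journal on Selected Areas in Communications* 31(9).

Bobkov, S.; and Madiman, M. 2011. The entropy per coordinate of a random vector is highly constrained under convexity conditions. *IEEE Transactions on Information Theory* 57(8).

Canetti, R.; and Karchmer, A. 2021. Covert learning: How to learn with an untrusted intermediary. In *Theory of Cryptography Conference (TCC)*.

Diaconis, P.; and Graham, R. L. 1977. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society: Series B* 39(2).

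Dobrushin, R. L. 1970. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications* 15(3).

Doignon, J.-P.; Pekeč, A.; and Regenwetter, M. 2004. The repeated insertion model for rankings: Missing link between two subset choice models. *Psychometrika* 69(1).

Dwork, C.; and Roth, A. 2014. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4).

Fredman, M. L. 1976. How good is the information theory bound in sorting? *Theoretical Computer Science* 1(4).

Goldwasser, S.; Micali, S.; and Rackoff, C. 1989. The knowledge complexity of interactive proof systems. *SIAM Journal on Computing* 18(1).

Hwang, F. K.; and Lin, S. 1972. A simple algorithm for merging two disjoint linearly ordered sets. *SIAM Journal on Computing* 1(1).

Kahn, J.; and Saks, M. 1984. Balancing poset extensions. *Order* 1(2).

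Mannila, H. 1985. Measures of presortedness and optimal sorting algorithms. *IEEE Transactions on Computers* 34(4).

Moran, S.; and Yehudayoff, A. 2016. A note on average-case sorting. *Order* 33(1).

Peters, D.; and Procaccia, A. D. 2021. Preference elicitation as average-case sorting. In *Proceedings of the 35th AAAI Conference on Artificial Intelligence (AAAI)*.

Slepian, D.; and Wolf, J. K. 1973. Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory* 19(4).

Stanley, R. P. 1986. Two poset polytopes. *Discrete & Computational Geometry* 1(1).

Tsitsiklis, J. N.; Xu, K.; and Xu, Z. 2021. Private sequential learning. *Operations Research* 69(5).

Xu, S.; Sun, W. W.; and Cheng, G. 2023. Ranking differential privacy. arXiv:2301.00841.
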